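# Limits of random block selection in projection free methods on product domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** With random block selection, the block-coordinate Frank-Wolfe framework of Bomze, Rinaldi and Zeffiro converges linearly in expectation, provided it starts near a minimizer satisfying a Kurdyka-Łojasiewicz inequality and an isolation condition. We show that neither the nearby start nor the isolation condition can be dropped. For every $r\ge1$ we give a non-convex quadratic on a product of $3r$ segments, and an open set of starting points, for which the method reaches the global minimizer in finite time almost surely while the expected gap has exact order $k^{-1/2^r}$. In particular, active set identification can take infinite expected time. On another quadratic, suitable starting points make convergence in expectation arbitrarily slow. Without isolation, a run with small initial gap $\Delta$ leaves the neighborhood of a local minimizer with probability at most $\exp(-\Omega(1/\Delta))$. A smooth example attains this order, and its expected gap does not tend to zero. All the examples also apply to random projected coordinate descent.

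## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal C} f(x),\qquad \mathcal C=\mathcal C_{(1)}\times\dots\times\mathcal C_{(m)},\tag{1}$$
where the factors are compact and convex, $\nabla f$ is $L$-Lipschitz, and $f$ need not be convex. The model case is the multi-standard quadratic program (Multi-StQP), in which a quadratic is minimized over a product of simplices.

The block-coordinate Frank-Wolfe (FW) method [8] and its away-step and pairwise variants [12] update one random block per iteration. Bomze, Rinaldi and Zeffiro [1] combined these variants with the Short Step Chain (SSC) of [14]. Under a Kurdyka-Łojasiewicz (KL) inequality, they obtained local linear rates for parallel, Gauss-Southwell (GS) and random selection. They also proved finite active set identification on products of simplices. Their rate for random selection equals the GS rate, but it holds in expectation and needs an additional isolation condition on the minimizer.

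Two improvements suggest themselves. One is to remove the isolation condition, which the deterministic rules do not need. The other is an asymptotic linear rate in expectation from any starting point, at least for quadratics. Asymptotic linear rates are classical for deterministic descent methods on quadratic programs [11], and they are known for the SSC with one block [14].

The second question also arises for projection-based methods. A linear rate for expected values under a local error bound is stated in [13]. Yang, Jiang, Liu and Yue [15] point out that an existing analysis of this kind needs a deterministic entrance time into the region where the bound holds, and they question the role of expectations under local error bounds. The KL rates in [4] hold on an event of large probability after a non-explicit number of iterations. Almost sure avoidance of strict saddles by unconstrained random coordinate descent is proved in [3]. We know of no earlier quadratic program on which a linear rate in expectation is shown to fail for these methods.

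We show that both improvements are impossible, and we quantify the failure.

- For a quadratic on $3r$ segments and an open set of starting points, the expected gap is $\Theta(k^{-1/2^r})$, although almost every run ends at the global minimizer (Theorem 1). For another quadratic, no rate at all is valid for every starting point (Theorem 2).
- Near a local minimizer satisfying the KL inequality in a ball of radius $\delta$, the linear rate holds outside an event of probability at most $4m\exp(-L\delta^2/(800\Delta))$, provided the initial gap $\Delta$ is small (Theorem 3). The exponent is optimal up to an absolute factor, and the exceptional event can prevent convergence of the expected gap to zero (Theorem 4).
- The identification time, which [1] shows to be finite, can have infinite moments of any prescribed positive order. It can also be doubly exponential in $m$ with probability close to one (Theorem 5).

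The main mechanism is visible for $f=\frac12(u^2+v^2)+2y(v-u)$ on $[0,1]^3$. While $y=0$, an update of $u$ or of $v$ shrinks that variable by the same factor, so $\log(u/v)$ performs a symmetric random walk. The variable $y$ cannot move until $u$ exceeds $v$. This happens almost surely, but the waiting time has infinite mean.

Random walks in logarithmic coordinates are known to produce long quiet phases in on-off intermittency [7]. Chains of saddles were used in [5] to slow down gradient descent. Localization by stopping times is standard for stochastic gradient methods (see, e.g., [6]). We use all three ideas.

Section 2 recalls the method. Section 3 contains the results on rates, and Section 4 those on identification. Conclusions are drawn in Section 5, and all proofs are in the appendix.

### 1.1 Notation

We write $x^{(i)}$ for the $i$-th block of $x$, and $B_\delta(x)$ for the open Euclidean ball. The norm of the projection of $g$ on the tangent cone at $x$ is $\pi_x(g)$. For a scalar variable, $[t]$ is the projection of $t$ on the segment in which that variable lives. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for all $k\ge1$.

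## 2 The block-coordinate method

The procedure $\mathrm{SSC}(x,g)$ of [14] acts on one block and keeps $g$ fixed. It follows successive directions $d_0,d_1,\dots$, chosen for instance by the away-step (AFW), pairwise (PFW) or in-face (FDFW) rule. Step $j$ is as long as the maximal stepsize and the region
$$\Omega_j=\Big\{p:\ L\|p-x\|^2\le\langle g,p-x\rangle,\ \ L\|p-x\|\le\frac{\langle g,d_j\rangle}{\|d_j\|}\Big\}$$
allow. The procedure stops when $d_j=0$ or when $\Omega_j$ limits the step.

> **Algorithm 1** ([1]). Given $x_0\in\mathcal C$, repeat for $k=0,1,\dots$
> 1. Select a set $\mathcal M_k$ of blocks.
> 2. Replace $x_k^{(i)}$ by $\mathrm{SSC}(x_k^{(i)},-\nabla f(x_k)^{(i)})$ for each $i\in\mathcal M_k$, and call the result $x_{k+1}$.

*Parallel* selection takes all blocks. *GS* selection takes a block whose SSC step decreases the linearized objective most. *Random* selection takes one block uniformly, independently of the past. Selection is random unless we say otherwise, and ties and active sets are determined by the past.

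As in [1], we assume that the SSC terminates. We also assume the angle condition $\langle g,d\rangle\ge\tau\|d\|\,\pi_p(g)$ for the direction $d$ chosen at $p$, with the same $\tau\in(0,1]$ in all blocks. Both assumptions hold for the three rules above on polytopes [14]. The values $f(x_k)$ are nonincreasing, and we denote their possibly random limit by $f_\infty$.

### 2.1 Products of segments

On a segment, the first direction of each of the three rules has the sign of $g$, and its maximal step leads to an endpoint. The region $\Omega_0$ is the interval between $x$ and $x+g/L$. Hence $\tau=1$, and the update of coordinate $i$ is
$$x^{(i)}\leftarrow\big[x^{(i)}-\partial_if(x)/L\big].\tag{2}$$
Algorithm 1 then coincides with random projected coordinate descent.

The map $t\mapsto(t,1-t)$ turns a quadratic program on $[0,1]^m$ into a Multi-StQP. It turns (2) into Algorithm 1 for that problem with constant $L/2$. Our examples allow every sufficiently large $L$, so they apply to both formulations.

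## 3 Convergence analysis

We use the KL condition of [1], with the harmless normalization $\mu\le L$.

**Assumption 1.** At the stationary point $x_*$, with $f_*=f(x_*)$, there are $\delta,\eta>0$ and $\mu\in(0,L]$ such that
$$\pi_x(-\nabla f(x))^2\ge2\mu\,(f(x)-f_*)$$
for all $x\in\mathcal C\cap B_\delta(x_*)$ with $f_*<f(x)<f_*+\eta$.

For a quadratic on a polytope, this holds at every stationary point [10, 11].

The result under study is the random case of [1, Theorem 1]. Let Assumption 1 hold, and let $f_*$ be the minimum of $f$ on the connected component of $\{x\in\mathcal C: f(x)\le f(x_0)\}$ containing $x_0$. Suppose also that the isolation condition
$$\min\{f(x):x\in\mathcal C,\ \|x-x_*\|=\delta\}>f_*\tag{3}$$
holds, where $\delta$ is understood, as in the proof in [1], to be a radius valid for Assumption 1. Then, for $x_0$ close enough to $x_*$,
$$\mathbb E[f(x_k)-f_*]\le\Big(1-\frac{\mu\tau^2}{4mL(1+\tau)^2}\Big)^k\,(f(x_0)-f_*).\tag{4}$$

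### 3.1 Arbitrary starting points

For individual runs, neither (3) nor a nearby start is needed. The argument is standard, and we record the fact for comparison.

**Proposition 1.** *Let Assumption 1 hold at every stationary point. From any $x_0$, we have $\limsup_k(f(x_k)-f_\infty)^{1/k}<1$ for parallel and GS selection, and almost surely for random selection.*

Expectations behave differently. For $r\ge1$, take $m=3r$ variables $u_j,v_j,y_j\in[0,1]$, $1\le j\le r$, with the conventions $y_0=1$ and $v_{r+1}=1$. Define
$$f(x)=\sum_{j=1}^r\Big(\tfrac12(u_j^2+v_j^2)+2y_j(v_j-u_j)+2(1-v_j)(1-y_{j-1})\Big).\tag{5}$$
Let $x_*$ be the vertex with $(u_j,v_j,y_j)=(1,0,1)$ for all $j$, and let $T=\inf\{k:x_k=x_*\}$. Consider the nonempty, relatively open set
$$W=\{x\in[0,1]^{3r}:\ 0<u_j<v_j+v_{j+1}-1\text{ for all }j\}.$$
For $r=1$, it covers half of the cube.

**Theorem 1.** *The function (5) has a $6$-Lipschitz gradient. Its only local minimizer is $x_*$, and strict complementarity holds there. For every $L\ge6$ and $x_0\in W$, the time $T$ is almost surely finite, and*
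$$\mathbb E[f(x_k)-f_*]\ \asymp\ \mathbb P(T>k)\ \asymp\ k^{-1/2^r},$$
*with constants depending on $r$, $L$ and $x_0$.*

**Remark 1.** All hypotheses behind (4) hold here, except that $x_0$ is not close to $x_*$. Since $L\ge6$ is arbitrary, shorter steps do not help.

**Remark 2.** The slow runs linger near saddle points at which strict complementarity fails. The theorem therefore does not conflict with bounds for finding approximately stationary points. It concerns exact arithmetic, and we do not claim that it is stable under perturbations of the coefficients.

One might still hope for a polynomial rate with an exponent depending on the instance. This fails if all starting points must be covered.

**Theorem 2.** *Let $L\ge3$ and*
$$f(z,u,y)=\tfrac12u^2-uy-\tfrac12y^2+z(u-2)\quad\text{on }[0,1]^2\times[-\tfrac12,\tfrac12].$$
*For every positive sequence $\varepsilon_k\to0$, there is a starting point such that $\mathbb E[f(x_k)-f_\infty]>\varepsilon_k$ for infinitely many $k$.*

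### 3.2 Minimizers without the isolation condition

We now keep the nearby start and drop (3). Set
$$\Delta=f(x_0)-f_*,\qquad\rho=\frac{\mu\tau^2}{8L},\qquad\sigma=\inf\{k:\|x_k-x_0\|>\delta/2\}.$$

**Theorem 3.** *For problem (1), let Assumption 1 hold at $x_*$, and let $f\ge f_*$ on $\mathcal C\cap B_\delta(x_*)$. Suppose that $x_0\in B_{\delta/4}(x_*)$ and $0<\Delta<\min\{\eta,10^{-4}\mu\tau^2\delta^2\}$. Then*
$$\mathbb E\big[(f(x_k)-f_*)\mathbf 1_{\sigma>k}\big]\le\Big(1-\frac\rho m\Big)^k\Delta,\qquad
\mathbb P(\sigma<\infty)\le4m\exp\Big(-\frac{L\delta^2}{800\,\Delta}\Big).$$
*Consequently,*
$$\mathbb E[f(x_k)-f_*]\le\Big(1-\frac\rho m\Big)^k\Delta+4m\Delta\exp\Big(-\frac{L\delta^2}{800\,\Delta}\Big).\tag{6}$$

The exponent of the escape probability does not involve $m$, $\mu$ or $\tau$. To see that it is sharp, let
$$w(z)=\frac13\int_0^ze^{-1/t}\sin^2(\pi/t)\,dt,\qquad f(x)=z(1-y)+w(z),\tag{7}$$
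where $y$ and $z$ are the first two coordinates of $x\in[0,1]^m$.

**Theorem 4.** *Let $m\ge2$ and $L\ge2$. The function (7) is $C^\infty$ and has a $2$-Lipschitz gradient. The point $x_*=0$ is a global minimizer and satisfies Assumption 1 with $\mu=1$, $\delta=\frac12$, $\eta=\frac18$. For every $x_0\in\mathcal C\cap B_{\delta/4}(x_*)$ with $\Delta>0$,*
$$\mathbb P(\sigma<\infty)\ge\exp\Big(-\frac{12L\delta^2}{\Delta}\Big),\qquad
\inf_k\mathbb E[f(x_k)-f_*]\ge\exp\Big(-\frac{48L\delta^2}{\Delta}\Big).$$

Thus (4) is false without (3), however close the start. For fixed $m$ and $\Delta\to0$, the last term of (6) has the right order, $\exp(-\Theta(L\delta^2/\Delta))$.

**Remark 3.** The linear rate also fails for a polynomial. With $w(z)=z^3/6$ in (7), the same starting points give $\mathbb E[f(x_k)-f_*]\ge ck^{-3}$ for all $k\ge1$, where $c>0$ depends on $x_0$ and $L$.

## 4 Active set identification

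On products of simplices, Algorithm 1 with AFW directions eventually identifies the support of its limit if strict complementarity holds there [1, Corollary 1]. For the AFW on a single simplex, bounds on the identification time are given in [2].

In the Multi-StQP form of (5), the limit $x_*$ is a vertex. An iterate has the support of $x_*$ exactly when it equals $x_*$, so $T$ is the identification time.

**Theorem 5.** *Consider the function (5) with $L\ge6$.*

- *For $x_0\in W$ and $p>0$, we have $\mathbb E[T^p]<\infty$ if and only if $p<2^{-r}$.*
- *Let $x_0$ be the vertex with $(u_j,v_j,y_j)=(1,1,0)$ for all $j$. Then $T$ is almost surely finite and, for an absolute constant $C$,*
$$\mathbb P\Big(T\ge2^{(3/2)^{r/2}}\Big)\ge1-\frac C{\sqrt r}.$$

Three blocks therefore suffice for an infinite expected identification time. With many blocks, the delay affects most runs from the given vertex.

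## 5 Conclusions

On quadratic programs, random selection shares the asymptotic linear convergence of the deterministic rules run by run, but not in expectation. Near a minimizer, the price of dropping the isolation condition is an exceptional event whose worst-case probability is $\exp(-\Theta(L\delta^2/\Delta))$. Extensions of (4) must therefore exclude some runs or make further assumptions on $f$.

The starting points in Theorem 2 are special. We leave open whether every quadratic program has some polynomial rate in expectation from almost every starting point.

## 6 Appendix

### 6.1 One-step estimates

Fix $x\in\mathcal C$ and $g=-\nabla f(x)$. Let $x^+$ result from applying the SSC in all blocks, and put
$$\Gamma_i=\langle g^{(i)},(x^+-x)^{(i)}\rangle,\qquad\Gamma=\sum_i\Gamma_i.$$

**Lemma 1** ([1, Lemma 1]). *There is $\bar x\in\mathcal C$ such that the following holds in every block (block superscripts are omitted):*
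$$\tau\,\pi_{\bar x}(g)\le L\|x^+-x\|,\qquad\|\bar x-x\|\le\|x^+-x\|,\qquad\langle g,\bar x-x\rangle\le\langle g,x^+-x\rangle,$$
*and $L\|p-x\|^2\le\langle g,p-x\rangle$ for $p\in\{x^+,\bar x\}$.*

The next lemma rearranges estimates from [1] in the form we need.

**Lemma 2.**

(a) *Let $p$ lie on the segment from $x$ to $\bar x$, or from $x$ to a point obtained by updating some blocks. Then*
$$f(x)-f(p)\ge\tfrac12\langle g,p-x\rangle\ge\tfrac L2\|p-x\|^2.$$

(b) *We have $L\|\bar x-x\|^2\le\Gamma$ and $\pi_{\bar x}(-\nabla f(\bar x))^2\le4L\Gamma/\tau^2$.*

(c) *If $\pi_{\bar x}(-\nabla f(\bar x))^2\ge2\mu(f(\bar x)-c)$ for some $c\in\mathbb R$ and $\mu\in(0,L]$, then $\Gamma/2\ge\rho\,(f(x)-c)$.*

*Proof.* The inequality $L\|p-x\|^2\le\langle g,p-x\rangle$ defines a ball. By Lemma 1, this ball contains the endpoints of the segments in (a). The descent lemma now gives (a).

The first bound in (b) follows by summing over blocks. The tangent cone of $\mathcal C$ is a product and $\pi_{\bar x}$ is $1$-Lipschitz, so
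$$\pi_{\bar x}(-\nabla f(\bar x))\le\pi_{\bar x}(g)+L\|\bar x-x\|\le\frac{2L}\tau\|x^+-x\|.$$
Together with $L\|x^+-x\|^2\le\Gamma$, this proves (b).

Finally, $f(x)-f(\bar x)\le\langle g,\bar x-x\rangle+\frac L2\|\bar x-x\|^2\le\frac32\Gamma$. Under the hypothesis of (c), we obtain
$$f(x)-c\le\Big(\frac32+\frac{2L}{\mu\tau^2}\Big)\Gamma\le\frac{4L}{\mu\tau^2}\,\Gamma.\qquad\square$$

*Proof of Proposition 1.* Write $\Gamma(k)$ and $\bar x_k$ for the quantities above at $x_k$. By Lemma 2(a), each rule decreases $f$ by at least $\Gamma(k)/(2m)$, in conditional expectation for the random rule. Hence $\Gamma(k)\to0$ almost surely. Fix a run with this property.

By Lemma 2(b), all cluster points of $\{\bar x_k\}$ are stationary and have value $f_\infty$. Cover this compact set by finitely many balls from Assumption 1. This gives a $\mu>0$ for which Lemma 2(c) applies with $c=f_\infty$ for all large $k$. Its hypothesis is trivial when $f(\bar x_k)\le f_\infty$.

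From then on, every iteration that updates a block with largest $\Gamma_i$ multiplies $f(x_k)-f_\infty$ by at most $1-\rho/m$. The deterministic rules do so at every iteration. The random rule selects the first such block with conditional probability $1/m$, hence almost surely with frequency $1/m$. $\square$

### 6.2 Proofs of Theorems 1 and 5

Put $\gamma=1/L$ and $\theta=1-\gamma$. For the function (5), the updates (2) are
$$\begin{aligned}
u_j&\leftarrow[\theta u_j+2\gamma y_j],\\
v_j&\leftarrow[\theta v_j+2\gamma(1-y_{j-1}-y_j)],\\
y_j&\leftarrow[y_j+2\gamma(u_j-v_j+1-v_{j+1})].
\end{aligned}\tag{8}$$
We call $(u_j,v_j,y_j)$ *level* $j$. For a coordinate $a$, let $a(k)$ be its value in $x_k$. Let $N_a(s,k)$ count its selections at iterations $s,\dots,k-1$. The history up to $x_k$ is $\mathcal F_k$. Unless stated otherwise, constants $c,C>0$ may depend on $r,L,x_0$ and may change from line to line.

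Let $S$ be a random walk from $0$ whose steps are $+1$ and $-1$ with probability $1/m$ each, and $0$ otherwise. Let $H_h$ be its hitting time of the integer $h\ge1$. The reflection principle gives $\mathbb P(H_h>n)=\mathbb P(-h\le S_n<h)$. By the local central limit theorem (see, e.g., [9]),
$$c\min\{1,h/\sqrt t\}\le\mathbb P(H_h>t)\le C\min\{1,h/\sqrt t\}\qquad(t>0).\tag{9}$$

We first bound the delay from below. Call a point *prepared* if $y_j=0$, $v_{j+1}=1$ and $u_j\le v_j$ for all $1\le j\le r$. Define stopping times by $R_0=0$ and
$$R_j=\min\{k\ge R_{j-1}:N_{v_j}(R_{j-1},k)>N_{u_j}(0,k)\}.$$
Given $\mathcal F_{R_{j-1}}$,
$$R_j-R_{j-1}\ \text{ is distributed as }H_h,\quad\text{where }h=1+N_{u_j}(0,R_{j-1}).\tag{10}$$

**Lemma 3.** *If $x_0$ is prepared, then $y_j(k)=0$ and $v_{j+1}(k)=1$ whenever $1\le j\le r$ and $k\le R_j$. Moreover, $\mathbb P(R_j>t)\ge ct^{-1/2^j}$ for $t\ge1$.*

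*Proof.* We prove the first claim by induction on $k$, for all $j$ at once. It holds for $k=0$. Assume it up to time $k$, and let $k<R_j$.

Since $y_j$ has been zero so far, $u_j(k)=\theta^{N_{u_j}(0,k)}u_j(0)$. If $k\le R_{j-1}$, then $v_j(k)=v_j(0)\ge u_j(k)$. Otherwise $v_j(R_{j-1})=v_j(0)$, and (8) and the definition of $R_j$ give
$$v_j(k)\ge\theta^{N_{v_j}(R_{j-1},k)}v_j(0)\ge u_j(k).$$
As $v_{j+1}(k)=1$, an update of $y_j$ leaves it at zero in both cases. If $j<r$, then also $y_{j+1}(k)=0$, because $k<R_{j+1}$. An update of $v_{j+1}$ therefore gives $[\theta+2\gamma]=1$. This completes the induction.

The tail bound for $j=1$ follows from (9) and (10). For $j\ge2$, let $n=\lceil\sqrt t\,\rceil$. By (9), (10) and the Chernoff bound,
$$\mathbb P(R_j>t)\ge c\,\mathbb P\Big(R_{j-1}>n,\ N_{u_j}(0,n)\ge\frac n{2m}\Big)\ge c\big(\mathbb P(R_{j-1}>n)-e^{-n/(8m)}\big).$$
Induction on $j$ gives the claim for large $t$. Monotonicity in $t$ extends it to all $t\ge1$. $\square$

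The matching upper bound holds for a larger set of starting points.

**Lemma 4.** *If $u_j(0)>0$ for all $j$, then $\mathbb P(T>k)\le Ck^{-1/2^r}$ for $k\ge1$.*

*Proof.* Let $T_0=0$, and let $T_j$ be the first time at which levels $1,\dots,j$ all equal $(1,0,1)$. By (8), these levels never change afterwards, and $T_r=T$.

For $K\ge1$, let $\psi_K(t)=\min\{1,t/K\}$. This function is nondecreasing, concave and subadditive on $[0,\infty)$. By (9),
$$\mathbb E\,\psi_K(H_h)=\frac1K\int_0^K\mathbb P(H_h>t)\,dt\le\frac{Ch}{\sqrt K}.\tag{11}$$
We show by induction that $T_j$ is almost surely finite and that
$$\mathbb E\,\psi_K(1+T_j)\le C\,\mathbb E\,\psi_{\sqrt K}(1+T_{j-1}).\tag{12}$$
Applying (12) $r$ times proves the lemma, since $\mathbb P(T>k)\le\mathbb E\,\psi_k(1+T)$ and $\psi_K(1)=1/K$.

Condition on $\mathcal F_s$ with $s=T_{j-1}$, and drop the index $j$.

*Step 1: $v$ reaches zero.* Every update of $u$ gives at least $\theta u$. After time $s$, an update of $v$ gives $[\theta v-2\gamma y]\le\theta v$. With $S_k=N_v(s,k)-N_u(s,k)$, it follows that
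$$v(k)/u(k)\le\theta^{S_k-s}/u(0)\qquad(k\ge s).$$
Choose an integer $h_0\ge1$ with $\theta^{h_0}\le\gamma^2u(0)$, and put $h=s+h_0$. Whenever $S_k\ge h$, we have $v\le\gamma^2u$. An update of $y$ at such a time gives $y\ge\gamma u$. If an update of $v$ follows immediately, it gives $v=0$.

A *trial* consists of waiting until $S\ge h$ and then observing two selections. It succeeds if they are $y$ and $v$, in this order, which has probability $m^{-2}$. Repeat trials until one succeeds, and let $t$ be the time at which that trial ends.

The first wait is distributed as $H_h$. After a failure we have $S\ge h-2$, so each later wait is conditionally dominated by $H_2$. The expected number of trials is $m^2$, and whether a trial takes place is known before it starts. Subadditivity and (11) give $\mathbb E[\psi_K(1+t)\mid\mathcal F_s]\le C(1+s)/\sqrt K$. As $\psi_K\le1$, this implies
$$\mathbb E[\psi_K(1+t)\mid\mathcal F_s]\le C\,\psi_{\sqrt K}(1+s).\tag{13}$$

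*Step 2: $u$ and $y$ reach one.* After time $t$, the variable $v$ stays zero. Let $M=\min\{u,y\}$, so that $M(t)\ge\gamma\theta^tu(0)$. By (8), an update of $u$ or $y$ makes that variable at least $\min\{1,(1+\gamma)M\}$. In particular, $M$ never decreases.

Group the later selections into consecutive pairs. A pair equals $(u,y)$ with probability $m^{-2}$, and at most $C(1+t)$ such pairs bring $M$ to $1$. Hence $\mathbb E[1+T_j\mid\mathcal F_t]\le C(1+t)$. Jensen's inequality yields
$$\mathbb E[\psi_K(1+T_j)\mid\mathcal F_t]\le C\,\psi_K(1+t).$$
Together with (13), this proves (12). $\square$

*Proof of Theorem 1.* The absolute row sums of the Hessian are at most $6$. Each summand in (5) is at least $\frac12u_j^2-2y_ju_j\ge-\frac32$, with equality at $x_*$. So $x_*$ is a global minimizer, and
$$y_r=0\quad\Longrightarrow\quad f(x)-f_*\ge\tfrac32.\tag{14}$$
At $x_*$ we have $\partial_{u_j}f=-1$, $\partial_{v_j}f=2$ and $\partial_{y_j}f\le-2$, which is strict complementarity.

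Consider any other stationary point, and let $j$ be its first level different from $(1,0,1)$. Since $y_{j-1}=1$, stationarity forces $v_j=0$ and $u_j=\min\{1,2y_j\}$. If $y_j>0$, then $\partial_{y_j}f<0$, so $y_j=u_j=1$, a contradiction. Thus level $j$ is zero. Raising both $u_j$ and $y_j$ to $t>0$ lowers $f$ by at least $\frac32t^2$, so the point is not a local minimizer.

Since $f$ is bounded and $x_k=x_*$ for $k\ge T$, Lemma 4 gives the upper bounds and the finiteness of $T$.

For the lower bounds, let $x_0\in W$. Then $u_j-v_j+1-v_{j+1}<0$, so finitely many updates of the variables $y_j$ bring them all to zero. Next, finitely many updates bring $v_2,\dots,v_r$ to $1$. The resulting point is prepared, and it is reached by a fixed sequence of some length $\ell$. By Lemma 3,
$$\mathbb P\big(y_r(\ell+k)=0\big)\ge m^{-\ell}c\,k^{-1/2^r}.$$
On this event $T>k$, and (14) gives $f(x_k)-f_*\ge f(x_{\ell+k})-f_*\ge\frac32$. $\square$

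*Proof of Theorem 5.* The first claim follows from the tail estimate in Theorem 1.

The vertex in the second claim is prepared and has all $u_j>0$. By Lemmas 3 and 4, $R_r<T<\infty$ almost surely. The constants below are absolute, and we may assume $r\ge8$.

Let $l=\lfloor r/2\rfloor$. Each increment $R_j-R_{j-1}$ is at least the waiting time for the next selection of $v_j$. These waiting times are independent, with mean $m$ and variance at most $m^2$. Chebyshev's inequality gives $\mathbb P(R_l<ml/2)\le4/l$.

For $s\ge1$, (10) and the inequalities of Chebyshev and Kolmogorov give
$$\begin{aligned}
\mathbb P\big(R_{j-1}\ge ms,\ R_j<ms^{3/2}\big)
&\le\mathbb P\Big(N_{u_j}(0,\lceil ms\rceil)<\frac s2\Big)+\mathbb P\Big(\max_{n\le ms^{3/2}}S_n\ge\frac s2\Big)\\
&\le\frac4s+\frac8{\sqrt s}\le\frac{12}{\sqrt s}.
\end{aligned}$$
Set $s_0=l/2\ge2$ and $s_{i+1}=s_i^{3/2}$. Outside an event of probability at most $4/l+12\sum_is_i^{-1/2}\le C/\sqrt r$, we get
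$$R_r\ge ms_{r-l}\ge2^{(3/2)^{r/2}}.\qquad\square$$

### 6.3 Proof of Theorem 2

The absolute row sums of the Hessian are at most $3$. With $\gamma=1/L$ and $\theta=1-\gamma$, the updates are
$$z\leftarrow[z+\gamma(2-u)],\qquad u\leftarrow[\theta u+\gamma(y-z)],\qquad y\leftarrow[(1+\gamma)y+\gamma u].$$
We call a finite sequence of selections a *word*.

Let $\kappa$ be the word made of $\lceil L\rceil$ selections of $z$ followed by $\lceil2L\rceil$ selections of $u$. It maps any $(z,u,y)$ to $(1,0,y)$. From there $z$ and $u$ never move, and each update of $y$ gives $[(1+\gamma)y]$. If $y\ne0$, then $|y|$ almost surely reaches $\frac12$. On such a run, after the word $\kappa$,
$$f(x_k)-f_\infty=\tfrac18-\tfrac12y(k)^2\ge\tfrac3{32}\quad\text{as long as }|y(k)|\le\tfrac14.\tag{15}$$

We use the starting points $(0,\frac14,t)$. Let
$$O=\{(0,u,y):0<u<\tfrac12,\ |y|<\tfrac12\}.$$
Let $Z$ be the set of $t$ for which some word in the letters $u,y$ keeps the trajectory in $O$ and ends at $y=0$. The empty word shows that $0\in Z$.

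Fix $t\in Z$ with such a word $\omega$. For $t'$ near $t$, the trajectory stays in $O$ and no projection is active. So $\omega$ acts on $(u,y)$ as an invertible linear map. The final ratio $y/u$ is therefore a continuous injective function $\varphi(t')$ near $t$, with $\varphi(t)=0$.

*The set $Z$ has no isolated points.* Put
$$\beta_n=-\frac{\gamma\theta^n}{1+\gamma+\gamma(1-\theta^n)}.$$
Start from a point of $O$ with $y=\beta_nu$. Then $n$ updates of $u$ decrease it to
$$\theta^nu+(1-\theta^n)y=-(1+\gamma)y/\gamma>0,$$
and one update of $y$ gives $y=0$. All these points lie in $O$. Hence $\varphi^{-1}(\beta_n)\in Z\setminus\{t\}$ for large $n$, and these points tend to $t$.

*Starting points near $t$ are slow.* Given $K$, let $\ell$ be the length of the word $\omega\kappa$. Choose $k\ge\max\{K,\ell\}$ with $\varepsilon_k<\frac3{32}3^{-\ell}$. For all $t'\ne t$ close enough to $t$, the word $\omega\kappa$ ends with $0<|y|\le\frac14(1+\gamma)^{-k}$. This word has probability $3^{-\ell}$, and $f(x_k)\ge f_\infty$ on every run. By (15), $\mathbb E[f(x_k)-f_\infty]>\varepsilon_k$.

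Let $G_K$ be the union over $t\in Z$ of these punctured open neighborhoods. Since $Z$ has no isolated points, $G_K\cap\overline Z$ is open and dense in $\overline Z$. By Baire's theorem, some $t\in\overline Z$ belongs to every $G_K$. The starting point $(0,\frac14,t)$ has the required property. $\square$

### 6.4 Proofs of Theorems 3 and 4

Write $\Delta_k=f(x_k)-f_*$. To keep $\mu$ and $\tau$ out of the exponent, we bound a high moment of $\Delta_k$.

**Lemma 5.** *Under the hypotheses of Theorem 3, $\Delta_k\ge0$ for $k\le\sigma$, and*
$$\mathbb E[\Delta_k\mathbf 1_{\sigma>k}]\le(1-\rho/m)^k\Delta,\qquad
\mathbb E\big[(\Delta_k\mathbf 1_{\sigma>k})^{1/\rho}\big]\le e^{-k/(2m)}\Delta^{1/\rho}.$$

*Proof.* Let $k<\sigma$, so that $x_k\in B_{3\delta/4}(x_*)$. Suppose that $\bar x_k$ or $x_{k+1}$ were at distance at least $\delta/4$ from $x_k$. The point $p$ at distance $\delta/4$ on the corresponding segment would lie in $B_\delta(x_*)$. Lemma 2(a) would then give $f(p)\le f_*+\Delta-L\delta^2/32<f_*$, which is impossible.

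Both points therefore lie in $B_\delta(x_*)$, and $\Delta_{k+1}\ge0$. Also $f(\bar x_k)\le f(x_k)<f_*+\eta$, so Lemma 2(c) gives $\Gamma/2\ge\rho\Delta_k$.

If $\Delta_k=0$, then $\Delta_{k+1}=0$. Otherwise let $a_i=\min\{1,\Gamma_i/(2\rho\Delta_k)\}$, so that $\sum_ia_i\ge1$. When block $i$ is selected, Lemma 2(a) gives $\Delta_{k+1}\le(1-\rho a_i)\Delta_k$. Hence
$$\Delta_{k+1}^{1/\rho}\le e^{-a_i}\Delta_k^{1/\rho}\le(1-a_i/2)\,\Delta_k^{1/\rho}.$$
Both claims follow by averaging over $i$ and iterating. $\square$

To keep $m$ out of the exponent, we use the orthogonality of steps in different blocks.

*Proof of Theorem 3.* The first inequality is part of Lemma 5. Let $n=\lfloor L\delta^2/(192\Delta)\rfloor$. The bound on $\Delta$ gives
$$n\ge6/\rho\ge48,\qquad n\ge L\delta^2/(200\Delta).$$
For $j\ge0$, *epoch* $j$ consists of the iterations $jmn\le k<(j+1)mn$. We exclude two events.

The first is that, for some $j\ge1$, both $\sigma>jmn$ and $\Delta_{jmn}>4^{-j}\Delta$. By Lemma 5 and Markov's inequality, its probability is at most
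$$\sum_{j\ge1}4^{j/\rho}e^{-jn/2}\le\sum_{j\ge1}e^{-jn/4}\le2e^{-n/4}.$$

The second is that some block is selected more than $3(j+1)n$ times in some epoch $j$. Each such count $X$ is binomial with mean $n$, so $\mathbb E\,e^X\le e^{2n}$. This event has probability at most $m\sum_{j\ge0}e^{-(j+1)n}\le2me^{-n}$.

Suppose that neither event occurs and that $\sigma<\infty$. Consider an epoch $j$ with $jmn<\sigma$, cut off at time $\sigma$. By Lemma 2(a) and $\Delta_\sigma\ge0$, its squared step lengths sum to at most $2\cdot4^{-j}\Delta/L$. By the Cauchy-Schwarz inequality in each block, its squared displacement is at most $6(j+1)n\,4^{-j}\Delta/L$. Since $\sum_{j\ge0}2^{-j}\sqrt{j+1}\le\sqrt8$, we get
$$\|x_\sigma-x_0\|\le\sqrt{48n\Delta/L}\le\delta/2,$$
contrary to the definition of $\sigma$.

Thus $\mathbb P(\sigma<\infty)\le4me^{-n/4}$, which implies the stated bound. Inequality (6) follows because $\Delta_k\le\Delta$ on every run. $\square$

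*Proof of Theorem 4 and Remark 3.* For both choices of $w$ we have $0\le w'\le1$ and $|w''|\le1$ on $[0,1]$. For (7), the latter follows from $|w''|\le\frac13(1+\pi)\sup_{t>0}t^2e^{-t}<1$. Hence $\nabla f$ is $2$-Lipschitz and $f\ge0=f(0)$.

If $x\in B_{1/2}(0)$ and $0<f(x)<\frac18$, then $z>0$ and
$$\pi_x(-\nabla f(x))\ge\partial_zf(x)\ge\tfrac12\ge\sqrt{2f(x)}.$$
This verifies Assumption 1.

Let $z_0$ be the initial value of $z$, so that $0<\Delta\le2z_0$. Consider only the selections of $y$ and $z$, and let $\mathcal E$ be the event that the first $\lceil L/z_0\rceil$ of them are all $y$. Then
$$\mathbb P(\mathcal E)=2^{-\lceil L/z_0\rceil}\ge2^{-4L/\Delta}\ge e^{-12L\delta^2/\Delta}.$$
On $\mathcal E$, each of these updates replaces $y$ by $[y+z_0/L]$. So $y$ reaches $1$, and $\sigma<\infty$. Afterwards $y$ stays at $1$, and the updates of $z$ are $z\leftarrow[z-w'(z)/L]$.

For (7), put $n=\lceil1/z_0\rceil$. Since $w'(1/n)=0$, we have $w'(z)\le z-1/n$ for $z\ge1/n$. Thus $z$ never falls below $1/n$ on $\mathcal E$. On this event, for all $k$,
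$$f(x_k)\ge w(1/n)\ge\frac13\int_n^{n+1}\frac{e^{-t}\sin^2(\pi t)}{t^2}\,dt\ge\frac{e^{-(n+1)}}{6(n+1)^2}\ge e^{-3(n+1)}.$$
Now $n+1\le3/z_0\le6/\Delta$ and $L\delta^2\ge\frac12$, so the last expression is at least $e^{-36L\delta^2/\Delta}$. Multiplying by $\mathbb P(\mathcal E)$ proves the theorem.

For $w(z)=z^3/6$, the update on $\mathcal E$ is $z\leftarrow z-z^2/(2L)$, which increases $1/z$ by at most $1/L$. Hence $f(x_k)\ge\frac16(1/z_0+k/L)^{-3}$ on $\mathcal E$, which proves the remark. $\square$

## References

1. I. Bomze, F. Rinaldi, D. Zeffiro: Projection free methods on product domains. arXiv:2302.04839 (2023)
2. I. Bomze, F. Rinaldi, D. Zeffiro: Active set complexity of the away-step Frank-Wolfe algorithm. SIAM J. Optim. 30 (2020)
3. Z. Chen, Y. Li, Z. Li: Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535 (2025)
4. F. Chorobura, I. Necoara: Random coordinate descent methods for nonseparable composite optimization. arXiv:2203.14368 (2022)
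5. S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh: Gradient descent can take exponential time to escape saddle points. NeurIPS (2017)
6. B. Fehrman, B. Gess, A. Jentzen: Convergence rates for the stochastic gradient descent method for non-convex objective functions. J. Mach. Learn. Res. 21 (2020)
7. J. Heagy, N. Platt, S. Hammel: Characterization of on-off intermittency. Phys. Rev. E 49 (1994)
8. S. Lacoste-Julien, M. Jaggi, M. Schmidt, P. Pletscher: Block-coordinate Frank-Wolfe optimization for structural SVMs. ICML (2013)
9. G. Lawler, V. Limic: Random Walk: A Modern Introduction. Cambridge University Press (2010)
10. G. Li, T. K. Pong: Calculus of the exponent of Kurdyka-Łojasiewicz inequality and its applications to linear convergence of first-order methods. Found. Comput. Math. 18 (2018)
11. Z.-Q. Luo, P. Tseng: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. 46 (1993)
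12. A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. Dokania, S. Lacoste-Julien: Minding the gaps for block Frank-Wolfe optimization of structured SVMs. ICML (2016)
13. A. Patrascu, I. Necoara: Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. J. Global Optim. 61 (2015)
14. F. Rinaldi, D. Zeffiro: Avoiding bad steps in Frank-Wolfe variants. arXiv:2012.12737 (2020)
15. Z. Yang, L. Jiang, T. Liu, M.-C. Yue: An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438 (2026)
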